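# Borrowing from Many Past Experiments: Finite-Archive Risk and the Optimal Improvement of Plug-in Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that has run many experiments can use them to sharpen the estimate of a new treatment effect, at the risk of importing bias. Zhang, Ham, and Jasin (2026) derived the limiting mean squared error (MSE) of a plug-in shrinkage estimator as the number $M$ of past experiments grows. They assume a Gaussian working model, bounded biases, and uniform integrability. We remove these three assumptions and then lower the limit itself.

First, we give a distribution-free MSE formula with an error bound valid for every $M$ and every bias vector. It yields the exact rate of convergence in the working model, and it shows that the worst-case MSE of the plug-in estimator grows linearly in $M$, with an explicit constant. Second, we construct a closed-form estimator whose worst-case MSE is bounded in $M$. For large heterogeneous archives, it beats the plug-in estimator simultaneously at every value of the target effect. We determine the best improvement factor available to any estimator when the target is Gaussian, and our estimator comes arbitrarily close to it.

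## 1. Introduction

An experimentation platform leaves behind a record of estimated treatment effects. When a new test is noisy, it is tempting to combine its result with this record. The earlier tests concern other interventions, so each is biased for the new effect by an unknown amount. The combination weights must therefore be learned from data.

Zhang, Ham, and Jasin (2026), henceforth ZHJ, learn the MSE-optimal weights on pilot samples and apply them to independent testing samples. Their main result, Theorem 3, gives the limiting MSE of this plug-in estimator as $M\to\infty$.

Three questions remain for a manager who wants to use the result. Does it describe a finite archive of non-Gaussian experiments? How much can be lost if the archive is far from the target? Could another estimator do better in every bias environment? We answer each of them.

### 1.1. Literature Review and Contributions

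For one biased source, Oberst et al. (2023) show that the worst-case MSE of plug-in weighting is a bounded multiple of the no-borrowing MSE. Armstrong et al. (2025) and Lin et al. (2026) study adaptation and sensitivity analysis for such combinations. Chakraborty and Maity (2026) bound the cost of not knowing the biases of several sources, relative to an oracle minimax rate. Estimated inverse-variance weights are studied by Cochran (1954) and, for many estimators, by Guerre and Wang (2026). To our knowledge, ZHJ's theorem is the only previous large-$M$ risk formula for the estimator considered here.

We use several established ideas. Viewing shrinkage as regression is due to Stigler (1990). Coey and Cunningham (2019) and Ignatiadis et al. (2023) implement this view by regressing one split of each experiment on another. Restricting the departure from the unbiased estimator goes back to Bancroft (1944), Hodges and Lehmann (1952), and Efron and Morris (1971); see Koenker and Gu (2026) for a recent treatment. Our proofs use classical truncation (Petrov 1975) and a small-ball argument in the style of Koltchinskii and Mendelson (2015).

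We make three contributions.

1. **A finite-archive formula.** Theorem 1 approximates the MSE for all $M$ and all biases under moment conditions alone. It implies ZHJ's theorem without bounded biases or uniform integrability, and it lowers their degrees-of-freedom threshold from four to two. The new threshold and the resulting convergence rates are sharp.

2. **The worst case.** Theorem 2 shows that the largest MSE over all bias vectors is asymptotic to an explicit quantity of order $M$. The protection known for one source is therefore lost with many sources.

3. **The optimal improvement.** Theorem 3 gives an estimator with bounded worst-case MSE that improves on the plug-in estimator uniformly in the target effect. Theorem 4 proves a matching lower bound over all estimators.

Section 2 sets up the problem. Section 3 analyzes the plug-in estimator, and Section 4 improves it. Section 5 compares the two estimators, and Section 6 concludes. Proofs are in the appendices.

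## 2. Problem Formulation and Plug-in Benchmark

### 2.1. Sampling Model and Benchmark

**Assumption 1 (Independent split samples).** The target sample consists of $N$ i.i.d. observations with mean $\theta$ and variance $\sigma_A^2\in(0,\infty)$. Auxiliary study $i\le M$ consists of i.i.d. observations with mean $\theta+\epsilon_i$ and finite variance. The samples are independent, and each is divided in advance into a pilot part and a testing part. The variance estimates $\widehat V$ for the target and $\widehat V_i$ for study $i$ are almost surely positive, integrable, translation-invariant functions of the respective pilot samples.

Let $\rho\in(0,1)$ be the testing fraction of the target sample. Its full, pilot, and testing means $\bar A,\bar A_{\rm pi},\bar A_{\rm te}$ have variances
$$V_A=\sigma_A^2/N,\qquad V_{\rm pi}=V_A/(1-\rho),\qquad V_{\rm te}=V_A/\rho .$$
Let $\bar B_{i,\rm pi}$ and $\bar B_{i,\rm te}$ be the auxiliary means, and put
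$$\zeta=\bar A_{\rm pi}-\theta,\quad \eta_i=\bar B_{i,\rm pi}-\theta-\epsilon_i,\quad V_i=\operatorname{Var}(\bar B_{i,\rm te}),\quad p_i=1/\widehat V_i .$$

By default, $\widehat V$ and $\widehat V_i$ are the unbiased pilot estimates of $V_{\rm te}$ and $V_i$. They may be given a positive floor, as is needed for binary outcomes. Changing $\theta$ or $\epsilon$ always means translating the distributions. The target design is fixed as $M$ grows. Unless stated otherwise, the auxiliary studies may change with $M$.

With $\hat\epsilon_i=\bar B_{i,\rm pi}-\bar A_{\rm pi}$, the plug-in estimator is
$$\hat\theta_M=(1-\mathbf 1^\top\hat w)\bar A_{\rm te}+\sum_i\hat w_i\bar B_{i,\rm te},\qquad
\hat w=\widehat V\widehat Q^{-1}\mathbf 1,$$
where $\widehat Q=\hat\epsilon\hat\epsilon^\top+\operatorname{diag}(\widehat V_i)+\widehat V\mathbf 1\mathbf 1^\top$. We write $\mathrm{MSE}_M=\mathbb E(\hat\theta_M-\theta)^2$.

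In the *working model* of ZHJ, the sample means are Gaussian and independent of the variance estimates, with $\widehat V\sim V_{\rm te}\chi^2_{\nu_A}/\nu_A$ and $\widehat V_i\sim V_i\chi^2_{\nu_i}/\nu_i$. The quantities $V_i$ and $\mathbb E\eta_i^2$ lie in a fixed compact subset of $(0,\infty)$. For a single infinite sequence of studies, their averaging condition is
$$\frac1M\sum_{i=1}^M p_i\,(1,\ \epsilon_i,\ \epsilon_i^2,\ \mathbb E\eta_i^2)\ \xrightarrow{p}\ (\tilde\mu_0,\tilde\mu_1,\tilde\mu_2,\tilde\nu)\in\mathbb R^4. \tag{1}$$
They further assume $\inf_i\nu_i>4$, $\sup_i|\epsilon_i|<\infty$, and uniform integrability of the conditional variance and squared conditional bias of $\hat\theta_M$. Their conclusion is
$$\mathrm{MSE}_M\to\frac{(\tilde\mu_1\tilde\nu)^2+V_{\rm pi}\tilde A^2}{\tilde\Delta^2},\qquad
\tilde A=\tilde\mu_0\tilde\mu_2-\tilde\mu_1^2,\quad \tilde\Delta=\tilde A+\tilde\mu_0\tilde\nu. \tag{2}$$
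The proofs for Section 3 use only the joint law of the sample summaries, so they also apply to the working model.

### 2.2. Plug-in Shrinkage as a Regression

Put $x_i=\bar B_{i,\rm pi}-\theta$ and $y_i=\bar B_{i,\rm te}-\theta$. For $a,b\in\mathbb R^M$, define
$$P=\sum_ip_i,\qquad \bar a=\frac1P\sum_ip_ia_i,\qquad S_{ab}=\sum_ip_i(a_i-\bar a)(b_i-\bar b),\qquad S=S_{xx}.$$
A weighted ridge regression of the testing means on the pilot means gives the line
$$f(a)=(\theta+\bar y)+\hat\beta\{a-(\theta+\bar x)\},\qquad \hat\beta=\frac{S_{xy}}{1+S}.$$
This line is computed from the archive alone, because $\theta+\bar x$ and $\theta+\bar y$ are observed weighted means.

**Lemma 1.** *Let $g=\bar x-\zeta$, $H=1/P+g^2/(1+S)$, and $T=\widehat V/(\widehat V+H)$. Then*
$$\hat\theta_M=(1-T)\bar A_{\rm te}+Tf(\bar A_{\rm pi}).$$

When $M$ is large and the biases are moderate, $T$ is close to one. The target's testing sample is then almost unused.

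## 3. Finite-Archive Analysis of the Plug-in Estimator

### 3.1. An MSE Formula for Every $M$

**Assumption 2 (Moments).** There is $K\ge1$ such that, for all studies,
$$V_i\le K,\quad \mathbb E\eta_i^2\le K,\quad \mathbb E\widehat V_i\le K,\quad \mathbb E|\eta_i|\ge1/K,\quad \mathbb E[p_i(1+\eta_i^2)]\le K .$$

Skewness and dependence between $\eta_i$ and $\widehat V_i$ are allowed. If the variance estimates have a common positive floor, the last condition follows from the second after enlarging $K$.

Let $\pi_i=\mathbb Ep_i$ and $\Pi=\sum_i\pi_i$. The average bias and the bias dispersion are
$$e=\frac1\Pi\sum_i\pi_i\epsilon_i,\qquad \delta=\frac1\Pi\sum_i\pi_id_i^2,\qquad\text{where } d_i=\epsilon_i-e .$$
Define also
$$m=\frac1\Pi\sum_i\mathbb E[p_i\eta_i],\qquad s=\sum_i\mathbb E[p_i(d_i+\eta_i-m)^2],$$
$$\lambda=\frac1s\sum_i\mathbb E[p_id_i(d_i+\eta_i-m)],\qquad \alpha=(1-\lambda)e-\lambda m .$$
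Thus $\lambda$ and $\alpha$ are the population slope and intercept of the regression of $y$ on $x$. All of these deterministic quantities depend on $M$. Our approximation to the MSE is
$$R_M=\mathbb E\big[(1-T_\circ)^2V_{\rm te}+T_\circ^2(\alpha+\lambda\zeta)^2\big],\qquad
T_\circ=\frac{\widehat V}{\widehat V+1/\Pi+(e+m-\zeta)^2/s}.$$
The expectation involves only the target pilot sample. The error is controlled by the Lindeberg-type sum
$$L_M=\sum_i\mathbb E\min(X_i,X_i^2),\qquad X_i=\frac{p_i}{M}\Big(1+\eta_i^2+\frac{d_i^2}{1+\delta}\Big).$$

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $K,V_{\rm pi},V_{\rm te}$, and $\mathbb E\widehat V$, such that for every $M\ge1$ and every $\epsilon\in\mathbb R^M$,*
$$|\mathrm{MSE}_M-R_M|\le C\,L_M\,\big(1+\min\{e^2+\delta,\ M\}\big).$$

The sum $L_M$ is small when no study dominates the archive. For example, suppose that the $d_i$ are bounded. If the pairs $(p_i,\eta_i)$ have one fixed law, then $L_M\to0$ by dominated convergence. If the variables $p_i(1+\eta_i^2)$ have bounded second moments, then $L_M=O(1/M)$.

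### 3.2. A Simplified Limiting Expression and Its Accuracy

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $e^2+\delta$ is bounded and $L_M\to0$. Then*
$$\mathrm{MSE}_M-(\alpha^2+\lambda^2V_{\rm pi})\to0 .$$
*The difference is $O(L_M)$ if $\mathbb E[(1+\zeta^4)/\widehat V]<\infty$.*

In the working model,
$$m=0,\qquad \lambda=\frac{\delta}{\delta+v},\qquad v=\frac1\Pi\sum_i\pi_i\mathbb E\eta_i^2. \tag{3}$$
This gives ZHJ's conclusion under weaker hypotheses.

**Corollary 2.** *In the working model, (1) and $\inf_i\nu_i>2$ imply (2).*

The next result gives the exact rate and shows that the threshold two cannot be lowered.

**Proposition 1.** *Consider the working model with $\nu_A>2$ and identical auxiliary designs having $\nu$ degrees of freedom.*

*(i) For $\nu>2$ and each fixed $b\ge0$,*
$$\sup_{\max_i|\epsilon_i|\le b}\big|\mathrm{MSE}_M-\alpha^2-\lambda^2V_{\rm pi}\big|\asymp
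\begin{cases}M^{1-\nu/2},&2<\nu<4,\\ M^{-1}\log M,&\nu=4,\\ M^{-1},&\nu>4.\end{cases}$$

*(ii) For $\nu<2$, we have $\liminf_M\mathrm{MSE}_M>0$ even when every bias is zero.*

Outside the working model, the limit itself can change. Suppose that every auxiliary pilot has $n\ge4$ observations with centered exponential noise of standard deviation $\sigma_B$. With the default variance estimates, Appendix C shows that
$$m=-\frac{2\sigma_B}n,\qquad \lambda=\frac{\delta}{\delta+(n-2)\sigma_B^2/n^2}. \tag{4}$$
If $e=0$ and $\delta>0$, the estimator remains biased in the limit, and (2) understates its MSE.

### 3.3. Worst-Case MSE

Theorem 1 also covers biases that grow with $M$, and the largest risk occurs there. Let $s_M^0$ and $L_M^0$ denote $s$ and $L_M$ when all biases are equal. Put
$$c_A=\sup_{a>0}\mathbb E\frac{a\widehat V^2}{(\widehat V+a)^2}\in\big(0,\ \mathbb E\widehat V/4\big].$$

**Theorem 2.** *Under Assumptions 1 and 2, if $L_M^0\to0$, then $s_M^0\asymp M$ and*
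$$\sup_{\epsilon\in\mathbb R^M}\mathrm{MSE}_M=(1+o(1))\,c_A\,s_M^0 .$$

Under the conditions of Corollary 2, the right side is asymptotic to $c_A\tilde\nu M$. With even splits and large pilot samples, this is about $MV_A/2$. A common bias of order $\sqrt M$ already produces MSE of order $M$, because the weight $T$ stays bounded away from zero at that scale.

## 4. Rescaled Shrinkage Estimator

### 4.1. Construction of the Rescaled Estimator

We make three changes to the formula in Lemma 1. We evaluate $f$ at the full target mean. We rescale the correction so that squared bias and variance fall in the same proportion. Finally, we discard the correction when it is too large.

Put
$$r=(1-\rho)^{-1/2},\qquad \gamma(b)=\frac1{1-b+r|b|},\qquad \widehat V_A=\rho\widehat V .$$
Then $0<\gamma(b)\le1$, with equality only at $b=0$. For a threshold $t>0$, the *rescaled estimator* is
$$\tilde\theta_t=\bar A+\Delta\,\mathbf 1\big\{|\Delta|\le t\widehat V_A^{1/2}\big\},\qquad \Delta=\gamma(\hat\beta)\{f(\bar A)-\bar A\}.$$
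Write $\xi=\bar A-\theta$ and $\hat\alpha=\bar y-\hat\beta\bar x$, and let
$$\varphi(t)=\mathbb E\big[\xi^2\,\mathbf 1\{2|\xi|>t\widehat V_A^{1/2}\}\big].$$
The function $\varphi$ depends only on the target design, and $\varphi(t)\to0$ as $t\to\infty$.

**Proposition 2.** *Under Assumption 1, for every $M$ and $\epsilon$,*
$$\mathbb E[(\tilde\theta_t-\theta)^2\mid\text{archive}]\le
\min\Big\{\big(V_A^{1/2}+t(\mathbb E\widehat V_A)^{1/2}\big)^2,\ \ \gamma(\hat\beta)^2(\hat\alpha^2+\hat\beta^2V_{\rm pi})+\varphi(t)\Big\}.$$
*With the default $\widehat V$, the MSE is therefore at most $(1+t)^2V_A$.*

### 4.2. $M$-Asymptotic Analysis of the Rescaled Estimator

In a supremum over $\theta$, the auxiliary distributions are held fixed. The average bias $e$ then ranges over all of $\mathbb R$, while $\delta$, $\lambda$, and $L_M$ do not change.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $\delta$ is bounded, $L_M\to0$, and $\lambda\to\lambda_\infty$. Fix $t>0$.*

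*(i) If $e$ is bounded and $\alpha\to\alpha_\infty$, then $\mathrm{MSE}_M\to\mathrm{MSE}_\infty:=\alpha_\infty^2+\lambda_\infty^2V_{\rm pi}$, and*
$$\limsup_M\mathrm{MSE}(\tilde\theta_t)\le\gamma(\lambda_\infty)^2\,\mathrm{MSE}_\infty+\varphi(t).$$

*(ii) If $\lambda_\infty\notin\{0,1\}$, then*
$$\limsup_M\ \sup_{\theta\in\mathbb R}\frac{\mathrm{MSE}(\tilde\theta_t)}{\mathrm{MSE}_M}\le
\max\Big\{\gamma(\lambda_\infty)^2+\frac{\varphi(t)}{\lambda_\infty^2V_{\rm pi}},\ \rho\Big\}.$$

The bound in (ii) is below one for large $t$. For such a $t$ and all sufficiently large $M$, the rescaled estimator has smaller MSE at every value of $\theta$. Under ZHJ's assumptions, $\lambda_\infty=\tilde A/\tilde\Delta$. This lies in $(0,1)$ whenever the limiting bias dispersion is positive.

For a Gaussian target, no estimator achieves a better factor.

**Theorem 4.** *Under the standing conditions of Theorem 3, suppose that the target observations are Gaussian and $\lambda_\infty\in[0,1)$. Then*
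$$\lim_{M\to\infty}\ \inf_{\theta'}\ \sup_{\theta\in\mathbb R}\frac{\mathrm{MSE}(\theta')}{\mathrm{MSE}_M}
=\kappa:=\max\left\{\Big(1-\lambda_\infty+\frac{\lambda_\infty}{\sqrt{1-\rho}}\Big)^{-2},\ \rho\right\}.$$
*The infimum is over all estimators, including those that know $\sigma_A^2$ and the auxiliary distributions.*

## 5. Comparison of Estimators with Managerial Insights

Table 1 evaluates the optimal factor. For $\rho\le1/2$, the first term in $\kappa$ is the larger one, and the gain increases with $\lambda_\infty$. With an even split, the reduction in MSE approaches one half as $\lambda_\infty\to1$.

| | $\lambda_\infty=0.25$ | $\lambda_\infty=0.5$ | $\lambda_\infty=0.9$ |
|---|---|---|---|
| $\rho=0.2$ | 0.94 | 0.89 | 0.82 |
| $\rho=0.5$ | 0.82 | 0.69 | 0.53 |

*Table 1. The optimal uniform MSE ratio $\kappa$.*

These results have two practical consequences. First, enlarging the archive increases the plug-in estimator's exposure to a systematic mismatch, whereas the rescaled estimator's worst-case bound does not depend on $M$. Second, a manager with a large heterogeneous archive need not guess the average bias to choose between the two. With a sufficiently large threshold, the rescaled estimator is better whatever that bias is.

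The threshold $t$ sets the remaining tradeoff. A larger value brings the guaranteed ratio closer to $\kappa$, and a smaller value lowers the worst-case bound.

## 6. Concluding Remark

The limiting MSE of ZHJ is a special case of a distribution-free formula that holds with a controlled error for every archive size and bias vector. For heterogeneous archives the limit can be lowered, and for a Gaussian target the best uniform factor is $\kappa$.

Our comparison is with the general plug-in estimator. We do not claim dominance over ZHJ's pooled or pretest estimators. Dominance over $\bar A$ is impossible for a Gaussian target, because $\bar A$ is admissible. We have also not computed the archive size at which uniform dominance begins.

## Appendix A. Proof of Lemma 1 and Preliminary Bounds

In Appendices A and B, the positive constants $c,C$ depend only on the quantities listed in Theorem 1. Put
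$$\tau^2=e^2+\delta,\quad \sigma^2=1+\delta,\quad \Lambda=1+\min(\tau^2,M),\quad \psi(a)=\min(a,a^2),$$
$$Y=1+\zeta^2+\widehat V,\qquad W=\frac1M\sum_ip_i(1+\eta_i^2).$$
The variable $Y$ is integrable and independent of the archive. Assumption 2 and Jensen's inequality give $1/K\le\pi_i\le K$.

**Proof of Lemma 1.** Define
$$u_i=\frac{p_i}P-\frac{g\,p_i(x_i-\bar x)}{1+S}.$$
Since $\hat\epsilon_i=g+x_i-\bar x$, we have $\mathbf 1^\top u=1$ and $\hat\epsilon^\top u=g/(1+S)$. Hence
$$(\widehat Qu)_i=\frac{g(g+x_i-\bar x)}{1+S}+\frac1P-\frac{g(x_i-\bar x)}{1+S}+\widehat V=H+\widehat V .$$
Thus $\hat w=Tu$. Finally, $\sum_iu_iy_i=\bar y-g\hat\beta=f(\bar A_{\rm pi})-\theta$. ∎

**The conditional MSE.** Let $k=(1+S_{x\eta})/(1+S)$. Using $\epsilon_i=\hat\epsilon_i+\zeta-\eta_i$, we obtain
$$J:=\sum_iu_i\epsilon_i=\zeta-\bar\eta+gk .$$
Given all pilot samples, the MSE is $F+G$, where
$$F=(1-T)^2V_{\rm te}+T^2J^2,\qquad G=T^2\sum_iu_i^2V_i .$$
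Let $h_i=p_i/P+p_i(x_i-\bar x)^2/(1+S)$, so that $\sum_ih_i\le2$. Three applications of Cauchy–Schwarz give
$$(1+S)k^2\le1+S_{\eta\eta},\qquad u_i^2\le Hp_ih_i, \tag{5}$$
$$(J-\zeta)^2\le H\{P\bar\eta^2+(1+S)k^2\}\le H(1+MW).$$
Also $T^2H\le\widehat V/4$ and $\max_ip_i\le MW$. Consequently,
$$G\le KT^2H\sum_ip_ih_i\le2KT^2H\max_ip_i, \tag{6}$$
$$0\le F+G-(1-T)^2V_{\rm te}\le2T^2\zeta^2+CMT^2H(1+W). \tag{7}$$
In particular, $F+G\le CYM(1+W)$ always.

**A lower bound on $s$.** For real $a$, Jensen's inequality gives $\mathbb E|a+\eta_i|\ge|a|$. Hence $\mathbb E|\eta_i|\le2\mathbb E|a+\eta_i|$, and
$$\mathbb E|a+\eta_i|\ge\max\{|a|,1/(2K)\}. \tag{8}$$
By Cauchy–Schwarz, $\mathbb E[p_i(a+\eta_i)^2]\ge(\mathbb E|a+\eta_i|)^2/\mathbb E\widehat V_i\ge c(1+a^2)$. Take $a=d_i-m$ and use $\sum_i\pi_i(d_i-m)^2=\Pi(\delta+m^2)$. This gives
$$s\ge cM\sigma^2. \tag{9}$$

The next lemma shows that the regression is rarely ill-conditioned, whatever the biases are.

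**Lemma 2.** *There is an event $\mathcal B$, determined by the auxiliary pilots, such that $\mathbb E[(1+W)\mathbf 1_{\mathcal B}]\le Ce^{-cM}$ and, outside $\mathcal B$,*
$$P\ge cM,\qquad S\ge cM,\qquad MT^2H\le CY\Lambda .$$

*Proof.* For $M<4$, let $\mathcal B$ be the whole space. Suppose $M\ge4$. Since $\sum_i\epsilon_i^2\le K^2M\tau^2$, at least half of the indices satisfy $\epsilon_i^2\le2K^2\tau^2$. Choose $n=\lfloor M/4\rfloor$ disjoint pairs of such indices.

By (8), $\mathbb E(a+\eta_i)^2\le(1+4K^3)(\mathbb E|a+\eta_i|)^2$. The Paley–Zygmund inequality states that $\Pr(U\ge\mathbb EU/2)\ge(\mathbb EU)^2/(4\mathbb EU^2)$ for $U\ge0$. It gives, for every $a$,
$$\Pr\{|a+\eta_i|\ge1/(4K)\}\ge2c_0,\qquad c_0=\frac1{8(1+4K^3)} .$$

Call a pair $(i,j)$ *good* if $|x_i-x_j|\ge1/(4K)$ and each of $\widehat V_i,\widehat V_j,\eta_i^2,\eta_j^2$ is at most $C_0=4K/c_0$. Conditioning on $\eta_j$ shows that the first requirement has probability at least $2c_0$. By Markov's inequality, the other requirements fail with total probability at most $c_0$. Each pair is therefore good with probability at least $c_0$.

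Let $\mathcal B$ be the event that fewer than $c_0n/2$ pairs are good. Given the pilot of any one study, at least $n-1$ independent pairs are unaffected. Hoeffding's inequality bounds the conditional probability of $\mathcal B$ by $Ce^{-cM}$. Applying this to each summand of $W$ proves the expectation bound.

Each good pair contributes at least $2/C_0$ to $P$ and at least $(x_i-x_j)^2/(2C_0)$ to $S$. Hence $P,S\ge cM$ outside $\mathcal B$. For each index in a good pair,
$$\bar x^2\le2x_i^2+2C_0p_i(x_i-\bar x)^2,\qquad x_i^2\le C(1+\tau^2).$$
Averaging over these indices gives $\bar x^2\le C(1+\tau^2+S/M)$. Therefore $MH\le C(1+\tau^2+\zeta^2)$. Combining this with $MT^2H\le M\widehat V/4$ proves the last claim. ∎

**Lemma 3.** *We have $L_M\ge c/M$. Let $U_i$ be vector-valued functions of the respective auxiliary pilots with $|U_i|\le C_1X_i$, and let $b$ be a deterministic vector with $|b|\le2/M$. Then*
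$$\mathbb E\,\psi\Big(\Big|b+\sum_i(U_i-\mathbb EU_i)\Big|\Big)\le CL_M,$$
*where $C$ may also depend on $C_1$.*

*Proof.* Markov's inequality gives $\Pr\{p_i\ge1/(2K)\}\ge1/2$. Since $X_i\ge p_i/M$, the first claim follows.

Split $U_i$ according to whether $X_i\le1$ or $X_i>1$, and center both parts. Let $D_1$ be $b$ plus the sum of the first parts, and let $D_2$ be the sum of the second parts. By independence,
$$\mathbb E|D_1|^2\le\frac4{M^2}+C\sum_i\mathbb E[X_i^2;X_i\le1],\qquad \mathbb E|D_2|\le C\sum_i\mathbb E[X_i;X_i>1].$$
Now use $\psi(|D_1+D_2|)\le4|D_1|^2+2|D_2|$. ∎

## Appendix B. Proof of Theorem 1

We write $F$ as a smooth function of a vector of averages and expand around the mean of that vector.

**Step 1: Reduction to averages.** Put $z_i=(d_i+\eta_i)/\sigma$ and
$$U_i=\frac{p_i}M(1,z_i,\eta_i,z_i^2,z_i\eta_i,1+\eta_i^2),\qquad Z^\circ=\sum_i\mathbb EU_i,$$
$$Z=\sum_iU_i+\Big(0,0,0,\frac1{M\sigma^2},\frac1{M\sigma},0\Big).$$
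We have $|U_i|\le CX_i$ and $\sum_i\mathbb EX_i\le2K$. Therefore $|Z^\circ|\le C$, and Lemma 3 gives
$$\mathbb E\psi(|Z-Z^\circ|)\le CL_M. \tag{10}$$

Let $a=Z_4-Z_2^2/Z_1$, $b=Z_5-Z_2Z_3/Z_1$, and $\omega=(e-\zeta)/\sigma$. Then
$$P=MZ_1,\quad \bar x=e+\sigma Z_2/Z_1,\quad 1+S=M\sigma^2a,\quad k=b/(\sigma a),\quad W=Z_6,$$
and so
$$MH=\frac1{Z_1}+\frac{(\omega+Z_2/Z_1)^2}a,\qquad J=\zeta-\frac{Z_3}{Z_1}+\Big(\omega+\frac{Z_2}{Z_1}\Big)\frac ba. \tag{11}$$
For fixed $(\zeta,\widehat V)$, these formulas define $F$ as a function of $Z$. At $Z^\circ$,
$$Z_1=\frac\Pi M,\quad \frac{Z_2}{Z_1}=\frac m\sigma,\quad \frac{Z_3}{Z_1}=m,\quad a=\frac s{M\sigma^2},\quad b=\frac{(1-\lambda)s}{M\sigma}.$$
At that point $T=T_\circ$ and $J=\alpha+\lambda\zeta$. Hence $\mathbb EF(Z^\circ)=R_M$. Together with (9), these identities also show that $|m|,|\lambda|\le C$.

**Step 2: Derivative bounds.** By (9), there is $c_1\in(0,1]$ such that $Z_1\ge c$ and $a\ge c$ throughout the ball $|Z-Z^\circ|\le c_1$. Let $\partial$ denote any partial derivative in $Z$ of order one or two. On this ball, (11) gives
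$$MH\asymp1+\omega^2,\qquad |\partial H|\le CH,\qquad |J|+|\partial J|\le C(1+|\zeta|+|\omega|).$$
Differentiating $T=\widehat V/(\widehat V+H)$ then gives $|\partial T|\le CT$, uniformly in $\widehat V>0$. Since $\omega^2\le2\tau^2+2\zeta^2$, we also have
$$MT^2H\le\min\{C(1+\omega^2),\ M\widehat V/4\}\le CY\Lambda .$$
It follows that, on the ball,
$$|F|+|\partial F|\le C(1+\zeta^2+MT^2H)\le CY\Lambda. \tag{12}$$

**Step 3: The testing-sample variance.** Let $\mathcal E=\{|Z-Z^\circ|\le c_1\}$. On $\mathcal E$,
$$h_i=\frac{p_i}M\Big\{\frac1{Z_1}+\frac{(z_i-Z_2/Z_1)^2}a\Big\}\le CX_i .$$
Since also $h_i\le2$ and $p_i\le MX_i$, we obtain
$$\sum_ip_ih_i\le CM\sum_i\psi(X_i)\quad\text{on }\mathcal E. \tag{13}$$
By (6), $G\le CY\Lambda\sum_i\psi(X_i)$ on $\mathcal E$.

**Step 4: The remainder.** We claim that, everywhere,
$$\begin{aligned}&\big|F+G-F(Z^\circ)-\nabla F(Z^\circ)^\top(Z-Z^\circ)\big|\\
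&\qquad\le CY\Lambda\Big\{\psi(|Z-Z^\circ|)+\sum_i\psi(X_i)\Big\}+CYM(1+W)\mathbf 1_{\mathcal B}.\end{aligned} \tag{14}$$
On $\mathcal E$, this follows from Taylor's theorem, (12), and Step 3.

Outside $\mathcal E$, we have $1+W+|Z-Z^\circ|\le C\psi(|Z-Z^\circ|)$. The two terms evaluated at $Z^\circ$ are then covered by (12). For the remaining terms, (7) and Lemma 2 give
$$F+G\le CY\Lambda(1+W)+CYM(1+W)\mathbf 1_{\mathcal B}.$$
This proves (14).

Now take expectations. The gradient $\nabla F(Z^\circ)$ depends only on the target pilot, and $|\mathbb EZ-Z^\circ|\le2/M$. The linear term therefore contributes at most $C\Lambda/M$. By (10) and Lemma 2, the right side of (14) has expectation at most $C\Lambda L_M+CMe^{-cM}$. Since $L_M\ge c/M$, the theorem follows. ∎

## Appendix C. Proofs for Section 3.2

**Proof of Corollary 1.** Theorem 1 gives $\mathrm{MSE}_M-R_M=O(L_M)$. The quantities $e,m,\lambda,\alpha$ are bounded, so
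$$|R_M-\alpha^2-\lambda^2V_{\rm pi}|\le C\,\mathbb E[(1-T_\circ)(1+\zeta^2)].$$
By (9), $1-T_\circ\le\min\{1,\ C(1+\zeta^2)/(M\widehat V)\}$. The expectation tends to zero by dominated convergence. Under the additional moment condition, it is $O(1/M)=O(L_M)$. ∎

**Proof of Corollary 2.** Choose $q\in(1,2]$ with $2q<\inf_i\nu_i$. Inverse chi-squared moments and independence give $\sup_i\mathbb E[p_i^q(1+\eta_i^2)^q]<\infty$. The other parts of Assumption 2 are immediate.

We first show that (1) controls the biases. Let $D_M=M^{-1}\sum_{i\le M}p_i\epsilon_i^2$. By (1),
$$p_M\epsilon_M^2/M=D_M-(1-1/M)D_{M-1}\xrightarrow{p}0 .$$
Because $\Pr\{p_M\ge1/(2K)\}\ge1/2$, we get $\epsilon_M^2/M\to0$. Hence $\max_{i\le M}\epsilon_i^2/M\to0$.

Next let $n_M=M^{-1}\sum_i\epsilon_i^2$. Cauchy–Schwarz gives $n_M^2\le D_M\cdot M^{-1}\sum_i\widehat V_i\epsilon_i^2$. By Markov's inequality, $n_M\le2KD_M$ with probability at least $1/2$. Since $D_M$ is tight, $n_M$ is bounded, and so is $e^2+\delta$. Therefore
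$$L_M\le\sum_i\mathbb EX_i^q\le C\sum_i\Big(\frac{1+\epsilon_i^2}M\Big)^q\le C\Big(\max_{i\le M}\frac{1+\epsilon_i^2}M\Big)^{q-1}\to0 .$$

The $i$th term of the average in (1), including the factor $1/M$, has norm at most $CX_i$. By Lemma 3, the expectation of that average has the same limit. Thus
$$e\to\tilde\mu_1/\tilde\mu_0,\qquad \delta\to\tilde A/\tilde\mu_0^2,\qquad v\to\tilde\nu/\tilde\mu_0>0 .$$
By (3), $\lambda\to\tilde A/\tilde\Delta$ and $\alpha\to\tilde\mu_1\tilde\nu/\tilde\Delta$. Corollary 1 now gives (2). ∎

**Proof of Proposition 1.** For $a\ge1$, we have $\Pr(p_1>a)\asymp a^{-\nu/2}$ and $\Pr\{p_1(1+\eta_1^2)>a\}\le Ca^{-\nu/2}$. For $\nu>2$ and bounded biases, integration gives
$$L_M\le\frac CM\Big(1+\int_1^Ma^{1-\nu/2}da\Big)+C\int_M^\infty a^{-\nu/2}da .$$
The moment condition in Corollary 1 holds because $\nu_A>2$. This proves the upper bounds in (i).

For the lower bounds take $\epsilon=0$, so that $\alpha=\lambda=0$ when $\nu>2$. Write $u=u^0+(\zeta-\bar x)u^1$, where $u_i^0=p_i/P$ and $u^1$ depends only on the auxiliary pilots. Then $|u|\ge|u^0|$ for all $\zeta$ in a half-line with endpoint $\bar x$.

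Given $(p_i)$, the variable $\bar x$ is centered Gaussian with variance at most $\mathbb E\eta_1^2$. The variable $\zeta$ is Gaussian and independent of the archive. Hence $\Pr\{|u|\ge|u^0|\mid(p_i)\}\ge c$. Moreover,
$$F+G\ge c\{(1-T)^2+T^2|u|^2\}\ge\frac{c|u|^2}{1+|u|^2}.$$
Since $|u^0|\le1$, we obtain
$$\mathrm{MSE}_M\ge c\,\mathbb E|u^0|^2=cM\,\mathbb E(p_1/P)^2. \tag{15}$$

If $\nu>2$, then $P-p_1\le2KM$ with probability at least $1/2$, independently of $p_1$. So (15) is at least
$$cM\,\mathbb E\min(1,p_1^2/M^2)\ge\frac cM\int_1^Ma^{1-\nu/2}da .$$
This completes (i).

If $\nu<2$, the mean of $\sum_{i\ge2}\min\{1,p_i/(DM^{2/\nu})\}$ is at most $CD^{-\nu/2}$. For a large constant $D$, it follows that $P-p_1\le DM^{2/\nu}$ with probability at least $1/2$. Also $\Pr(p_1>M^{2/\nu})\ge c/M$. Hence (15) is bounded below by a positive constant. ∎

**Derivation of (4).** Write the pilot noise as $\sigma_B(E_j-1)$, with $E_j$ standard exponential. The sample mean $\bar E$ has the gamma law with shape $n$ and rate $n$. It is independent of $(E_j/\bar E)_j$, which is uniform on an $(n-1)$-dimensional simplex.

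Thus $p_i$ equals $\bar E^{-2}$ times an independent factor. That factor is proportional to the inverse squared distance from the center of the simplex, and it is integrable for $n\ge4$. Weighting by $p_i$ therefore changes the gamma shape from $n$ to $n-2$. The weighted mean and variance of $\eta_i$ are $-2\sigma_B/n$ and $(n-2)\sigma_B^2/n^2$. Since $\sum_id_i=0$, this gives (4). ∎

## Appendix D. Proof of Theorem 2

By (9) and Assumption 2, $cM\le s_M^0\le KM$.

**Lower bound.** Fix $a>0$ and set every bias equal to $(as_M^0)^{1/2}$. Then $\lambda=0$, $\alpha=e$, and $T_\circ\to\widehat V/(\widehat V+a)$ almost surely. Dominated convergence gives
$$R_M/s_M^0\to\mathbb E[a\widehat V^2/(\widehat V+a)^2].$$
The error in Theorem 1 is at most $C(1+M)L_M^0=o(M)$. Take the supremum over $a$.

**Upper bound.** All estimates below are uniform in $\epsilon$. Let $X_i^0=p_i(1+\eta_i^2)/M$. Then
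$$\frac{\max_ip_i}M\le\Big(\sum_i(X_i^0)^2\mathbf 1\{X_i^0\le1\}\Big)^{1/2}+\sum_iX_i^0\mathbf 1\{X_i^0>1\}.$$
By (6), $\mathbb EG\le CM\{(L_M^0)^{1/2}+L_M^0\}=o(M)$.

Let $T_*$ be $T$ with $g$ replaced by $\bar x$. The map $g\mapsto Tg$ has the form $a_1g/(a_2+g^2)$ with $0<a_1\le a_2$, so it is 1-Lipschitz. Hence
$$|TJ-T_*\bar xk|\le|\zeta||k|+|\zeta|+T|\bar\eta|. \tag{16}$$
Outside $\mathcal B$, (5) and Lemma 2 give $k^2+\bar\eta^2\le C(1+W)$. On $\mathcal B$, we have $k^2\le1+MW$ and $T^2\bar\eta^2\le T^2H\,MW\le\widehat VMW/4$. By Lemma 2 and independence, the right side of (16) has second moment at most $C$.

With $a=\bar x^2/(1+S)$, (5) gives
$$(T_*\bar xk)^2\le\frac{a\widehat V^2}{(\widehat V+a)^2}(1+S_{\eta\eta}).$$
Condition on the archive and use $S_{\eta\eta}\le\sum_ip_i(\eta_i-m)^2$. This yields $\mathbb E(T_*\bar xk)^2\le c_A(1+s_M^0)$. By Minkowski's inequality,
$$\mathrm{MSE}_M\le V_{\rm te}+\big(\{c_A(1+s_M^0)\}^{1/2}+C\big)^2+o(M)=(1+o(1))c_As_M^0 .\qquad∎$$

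## Appendix E. Proofs of Proposition 2 and Theorem 3

**Proof of Proposition 2.** The first bound follows from $|\tilde\theta_t-\theta|\le|\xi|+t\widehat V_A^{1/2}$ and Minkowski's inequality.

For the second, note that $f(\bar A)-\theta=\hat\alpha+\hat\beta\xi$ and $1-\gamma(b)(1-b)=\gamma(b)r|b|$. Therefore
$$\xi+\Delta=\gamma(\hat\beta)(\hat\alpha+r|\hat\beta|\xi).$$
The variable $\xi$ is centered and independent of the archive, and $r^2V_A=V_{\rm pi}$. Thus
$$\mathbb E[(\xi+\Delta)^2\mid\text{archive}]=\gamma(\hat\beta)^2(\hat\alpha^2+\hat\beta^2V_{\rm pi}).$$
If the correction is discarded and $2|\xi|\le t\widehat V_A^{1/2}$, then $|\xi+\Delta|\ge|\Delta|-|\xi|>|\xi|$. In every case, therefore,
$$(\tilde\theta_t-\theta)^2\le(\xi+\Delta)^2+\xi^2\mathbf 1\{2|\xi|>t\widehat V_A^{1/2}\}.$$
Take conditional expectations. ∎

**Proof of Theorem 3.** We first show that, along any sequence of values of $\theta$,
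$$\bar x-e-m,\quad \bar\eta-m,\quad k-(1-\lambda),\quad \bar y-e,\quad \hat\beta-\lambda\quad\xrightarrow{p}\quad0. \tag{17}$$
By (10), $Z-Z^\circ\to0$ in probability. Since $\sigma$ is bounded, Step 1 of Appendix B gives the first three limits.

Let $\eta_i'=y_i-\epsilon_i$ be the testing errors. Then
$$\bar y=\bar x-\bar\eta+\overline{\eta'},\qquad \hat\beta=1-k+\frac{S_{x\eta'}}{1+S}.$$
Given the pilots, the last terms in these two expressions are centered. Their variances are at most $K\sum_ip_ih_i/P$ and $K\sum_ip_ih_i/(1+S)$, respectively. On $\mathcal E$, (13) bounds both by $C\sum_i\psi(X_i)$, whose mean is $CL_M\to0$. Since $\Pr(\mathcal E)\to1$, (17) follows.

*Part (i).* Corollary 1 gives the limit of $\mathrm{MSE}_M$. By (17), $(\hat\alpha,\hat\beta)\to(\alpha_\infty,\lambda_\infty)$ in probability. Apply bounded convergence to the minimum in Proposition 2.

*Part (ii).* It suffices to bound the ratio along an arbitrary sequence of values of $\theta$. After passing to a subsequence, either $e$ and $\alpha$ converge to finite limits or $|e|\to\infty$.

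In the first case, part (i) applies and $\mathrm{MSE}_\infty\ge\lambda_\infty^2V_{\rm pi}$. The upper limit of the ratio is at most $\gamma(\lambda_\infty)^2+\varphi(t)/(\lambda_\infty^2V_{\rm pi})$.

In the second case, (17) gives $\hat\alpha=(1-\hat\beta)e+O_p(1)$ and $J=ke+O_p(1)$. Since $\lambda_\infty\ne1$, both $|\Delta|$ and $|J|$ tend to infinity in probability. The correction is thus discarded with probability tending to one. Domination by $(|\xi|+t\widehat V_A^{1/2})^2$ gives $\mathrm{MSE}(\tilde\theta_t)\to V_A$.

For the plug-in estimator, minimizing $F$ over $T$ gives $F\ge V_{\rm te}J^2/(V_{\rm te}+J^2)$. Hence $\liminf\mathrm{MSE}_M\ge V_{\rm te}$. The upper limit of the ratio is at most $V_A/V_{\rm te}=\rho$. ∎

## Appendix F. Proof of Theorem 4

Let $\kappa_M$ be the infimum in the theorem. If $\lambda_\infty>0$, Theorem 3(ii) with $t\to\infty$ gives $\limsup\kappa_M\le\kappa$. If $\lambda_\infty=0$, then $\kappa=1$, and the choice $\theta'=\hat\theta_M$ gives the same bound.

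For the lower bound, give $\theta$ the prior $\mathcal N(\theta_0,wV_A)$, where $w>0$. The archive is independent of the target sample, and its law does not depend on $\theta$. The posterior variance given all data is therefore $wV_A/(1+w)$. No estimator has smaller average risk under this prior, so
$$\frac{wV_A}{1+w}\le\kappa_M\int\mathrm{MSE}_M(\theta)\,\mathcal N(\theta_0,wV_A)(d\theta). \tag{18}$$

First fix $M$, and let $|\theta|\to\infty$ with the noise held fixed. Then $H\to\infty$, $T\to0$, and $T^2H\to0$. By (7) and domination by $CYM(1+W)$, the function $\mathrm{MSE}_M(\theta)$ is bounded and tends to $V_{\rm te}$. Letting $w\to\infty$ in (18) gives $\kappa_M\ge V_A/V_{\rm te}=\rho$.

Next fix $w$. For large $M$, $\lambda$ is bounded away from one, so we can choose $\theta_0=\theta_0(M)$ with $\alpha=(1-\lambda)(\theta_0-\theta)$. At $\theta=\theta_0+\ell$ we have $|e|\le|\ell|+C$. Corollary 1 gives
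$$\mathrm{MSE}_M(\theta_0+\ell)\to(1-\lambda_\infty)^2\ell^2+\lambda_\infty^2r^2V_A .$$
Theorem 1 bounds the left side by $C(1+\ell^2)$, uniformly in $M$ and $\ell$. Dominated convergence in (18) yields
$$\liminf_M\kappa_M\ge\frac{w}{(1+w)\{(1-\lambda_\infty)^2w+\lambda_\infty^2r^2\}}.$$

For $\lambda_\infty>0$, choose $w=\lambda_\infty r/(1-\lambda_\infty)$. The right side then equals $(1-\lambda_\infty+\lambda_\infty r)^{-2}$. For $\lambda_\infty=0$, let $w\downarrow0$, which gives the bound $1$. Together with $\kappa_M\ge\rho$, this proves $\liminf\kappa_M\ge\kappa$. ∎
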